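\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof that an Optimal Policy Carries $n\log m$ Bits about its Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that acts optimally reveals something about the world it acts in. Harwood, Faustino and Altair made this exact for Controlled Markov Processes with $n$ states and $m$ actions. Under a uniform prior, and for any non-constant reward, the optimal policy and the environment share $n\log m$ bits of mutual information. The main difficulty is to show that policies almost never tie, which they do separately for discounted, finite-horizon and time-averaged reward using real analytic functions. We give one elementary argument for all three. Diverting some probability through a state of highest reward strictly increases the value, as a telescoping sum shows. Ties then have measure zero by Fubini's theorem. This proves the full theorem, including its version for symmetric priors, and extends it to non-increasing summable discount sequences.

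\vspace{1em}
\noindent\textbf{Keywords:} Markov Decision Processes, Mutual Information, World Models, Generic Uniqueness.
\end{abstract}

\section{Introduction}
\subsection{Why should the answer be $n\log m$?}
Suppose that we know an agent's goal but not its environment, and are told which policy serves that goal best. How much have we learned? With $n$ states and $m$ actions there are $m^n$ deterministic policies, so on average we can learn at most $n\log m$ bits. Harwood, Faustino and Altair \cite{HFA} proved that this maximum is attained for every non-constant reward over states.

Two facts are responsible. First, the prior ignores the names of the actions, so it favours no policy over another. Second, policies almost never tie, so the environment really does single one out. Nearly all of the work lies in the second fact.

Our proof of it rests on one observation. An extra visit to the best state gains the highest possible reward now and merely postpones whatever would have followed, so it should help at every horizon. This suggests an explicit direction in which to move any one row of a transition matrix so that the value strictly increases. Given two policies, we move a row that only one of them uses. One value rises while the other stays still, so the two agree at most once along the way.

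\subsection{Related work}
The theorem is due to \cite{HFA} (Theorems 3.7, 3.10 and 3.14, and Appendix D), and theirs is the only earlier proof we know. It complements results that recover a world model from an agent competent at many goals \cite{Richens}. To exclude ties, \cite{HFA} show that each of the three value functions is real analytic, construct environments that separate a given pair of policies, and apply the theorem on zero sets of analytic functions. The time-averaged case also uses the convergence theorem for Markov chains, the Perron--Frobenius theorem and Cramer's rule. Batra \cite{Batra} uses a similar zero-set argument for a related identifiability problem.

Lemmas \ref{lem:detour} and \ref{lem:ties} below replace this part of \cite{HFA}, which occupies nine lemmas and two appendices. They use none of the tools just listed and need no separating environment. The remaining step, Lemma \ref{lem:symmetry}, is not new. It condenses their relabelling argument, using the identity $I(X;\Pi)=H(\Pi)$ from their Appendix C.

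Our ingredients also have precedents. The expansion of $N^t-M^t$ that we use is a finite-horizon form of the perturbation and performance difference identities \cite{Schweitzer,KL}. Multiplying by $I-M$ to make a sum telescope is the classical device behind the Enestr\"om--Kakeya theorem. Chien et al.\ \cite{Chien} showed that shifting transition probability towards a state raises its stationary probability. Fixing all parameters but one, so that a single value of the last can cause a tie, is the idea of the isolation lemma \cite{MVV}. Almost sure uniqueness of optimal policies is also known when the state--action rewards are randomly perturbed \cite{BG}, but here the reward is fixed. What we add is a direction of perturbation that works for all horizons at once.

\section{Setup}
We use the model of \cite{HFA}, except that we write distributions as row vectors and allow more general discounting.

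\subsection{Environments}
Let $S$ be a set of $n$ states and $A$ a set of $m$ actions. Let $\Delta$ be the simplex of distributions on $S$, with its $(n-1)$-dimensional Lebesgue measure. An environment $x$ assigns to each pair $(s,a)$ a \emph{row} $x(s,a)\in\Delta$, the distribution of the next state. The space of environments is $\mathcal X=\Delta^{S\times A}$, with the product measure. We call a row, matrix or environment \emph{positive} if all its entries are positive. Almost every environment is positive.

\subsection{Policies}
A policy is a map $\pi:S\to A$. In environment $x$ it induces the stochastic matrix $M_\pi(x)$ whose row $s$ is $x(s,\pi(s))$. We fix an initial distribution $v\in\Delta$, so that the state at time $t$ has distribution $vM_\pi(x)^t$.

\subsection{Rewards}\label{sec:rewards}
Fix a non-constant reward $r:S\to(0,1)$, written as a column vector. In particular $n\ge2$. The value of a policy is $V_\pi(x)=V(M_\pi(x))$, where $V$ is either a weighted sum or a time average:
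\begin{align}
V(M)&=\sum_{t=1}^\infty w_t\,vM^tr, \label{eq:weighted}\\
V(M)&=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T vM^tr. \label{eq:average}
\end{align}
In \eqref{eq:weighted} the weights $w_1\ge w_2\ge\dots\ge0$ are summable, $w_1>0$, and we assume that
\begin{equation}\label{eq:nondeg}
w_2>0\quad\text{or}\quad v\text{ has full support}.
\end{equation}
Both kinds of value are Borel functions, being limits or upper limits of polynomials.

These include all three objectives of \cite{HFA}. Discounted reward has $w_t=\gamma^t$ with $0<\gamma<1$. A finite horizon $T$ has $w_t=\gamma^t$ for $t\le T$ and $w_t=0$ afterwards, with $0<\gamma\le1$. In that case \eqref{eq:nondeg} is exactly their hypothesis that $T>1$ or $v$ has full support. Their time average equals \eqref{eq:average}, and writing it as an upper limit spares us any discussion of convergence.

\subsection{Mutual Information}
A \emph{relabelling} $\sigma=(\sigma_s)_{s\in S}$ consists of one permutation of $A$ for each state. It acts on environments and policies by
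\[
(\sigma x)(s,\sigma_s(a))=x(s,a),\qquad (\sigma\pi)(s)=\sigma_s(\pi(s)).
\]
Let $X$ be a random environment whose density $p$ is \emph{symmetric}, meaning that $p(\sigma x)=p(x)$ for all $\sigma$ and $x$. The uniform density is one example. A relabelling only permutes the factors of $\mathcal X$, so $\sigma X$ has the same law as $X$.

Let $\Pi(x)$ be the policy maximising $V_\pi(x)$, with ties broken in a fixed order, and write $\Pi=\Pi(X)$. Since $\Pi$ is a function of $X$ with finitely many values,
\begin{equation}\label{eq:info}
I(X;\Pi)=H(\Pi)-H(\Pi\mid X)=H(\Pi),
\end{equation}
where $H$ is Shannon entropy in bits.

\section{Results}
We begin by reducing the theorem to a statement about ties.

\begin{lemma}\label{lem:symmetry}
If almost every environment has a unique optimal policy, then $\Pi$ is uniformly distributed and $I(X;\Pi)=n\log m$.
\end{lemma}
\begin{proof}
A relabelling $\sigma$ permutes the policies, and $M_{\sigma\pi}(\sigma x)=M_\pi(x)$ for every $\pi$. Hence $\Pi(\sigma x)=\sigma\Pi(x)$ whenever the optimum in $x$ is unique. Since $\sigma X$ and $X$ have the same law, so do $\sigma\Pi$ and $\Pi$. Any policy can be relabelled to any other, so all $m^n$ policies are equally likely. Now apply \eqref{eq:info}.
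\end{proof}

\subsection{Proof Strategy and Notation}
Fix a state $b$ of highest reward. For a state $u$, let $e_u\in\Delta$ be the point mass at $u$, so that $e_uM$ is row $u$ of $M$. We say that $N$ is obtained from $M$ by a \emph{detour at $s$} if
\begin{equation}\label{eq:detour}
N=M+\lambda\,e_s^\top e_b\,(I-M)\qquad\text{for some }\lambda>0.
\end{equation}
In other words, $\lambda(e_b-e_bM)$ is added to row $s$ and the other rows are unchanged. Informally, some probability that would have gone from $s$ directly to the successors of $b$ now goes to $b$ first.

We will show that detours raise the value, and deduce that ties have measure zero. All the value functions are handled through the undiscounted totals
\[
W_T(M)=\sum_{t=1}^T vM^tr .
\]

\subsection{Discounted, finite-horizon and time-averaged reward}

\begin{lemma}\label{lem:detour}
Let $M$ and $N$ be positive stochastic matrices, with $N$ obtained from $M$ by a detour at $s$. Then $V(N)>V(M)$.
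\end{lemma}
\begin{proof}
Sum the identity $N^t-M^t=\sum_{i=0}^{t-1}N^i(N-M)M^{t-1-i}$ over $t=1,\dots,T$. The factor $I-M$ in \eqref{eq:detour} makes the powers of $M$ telescope:
\begin{align*}
W_T(N)-W_T(M)
&=\sum_{i=0}^{T-1}vN^i(N-M)(I+M+\dots+M^{T-1-i})\,r\\
&=\lambda\sum_{i=0}^{T-1}(vN^i)(s)\,\bigl[r(b)-e_bM^{T-i}r\bigr].
\end{align*}
Let $\varepsilon>0$ be the smallest entry of $M$ and $N$. After one or more steps of either chain, from any start, every state has probability at least $\varepsilon$. Applied to $s$, this gives $(vN^i)(s)\ge\varepsilon$ for $i\ge1$. Applied to a state of lowest reward, it shows that each square bracket is at least $\delta=\varepsilon(\max r-\min r)>0$. Therefore
\begin{equation}\label{eq:gain}
W_T(N)-W_T(M)\ \ge\ \lambda\delta\,\bigl(v(s)+(T-1)\varepsilon\bigr)\qquad\text{for all }T\ge1.
\end{equation}

For the time average, divide by $T$ and let $T\to\infty$ to get $V(N)\ge V(M)+\lambda\delta\varepsilon$.

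For a weighted sum, substitute $w_t=\sum_{T\ge t}(w_T-w_{T+1})$ in \eqref{eq:weighted} and reorder the non-negative terms to get
\[
V=\sum_{T=1}^\infty(w_T-w_{T+1})\,W_T .
\]
By \eqref{eq:gain}, no term decreases when $M$ is replaced by $N$. If $w_2>0$, then $w_T>w_{T+1}$ for some $T\ge2$, and that term strictly increases. Otherwise $w_1>w_2$ and $v(s)>0$ by \eqref{eq:nondeg}, so the term $T=1$ strictly increases.
\end{proof}

\subsection{Uniqueness of the optimal policy}

\begin{lemma}\label{lem:ties}
For distinct policies $\pi$ and $\rho$, the set $\{x:V_\pi(x)=V_\rho(x)\}$ has measure zero.
\end{lemma}
\begin{proof}
Choose $s$ with $\pi(s)\ne\rho(s)$. Fix positive values for all rows of $x$ except $q=x(s,\pi(s))$. The policy $\rho$ does not use this row, so $V_\rho(x)$ is a constant $c$. The matrix $M(q)=M_\pi(x)$ has row $s$ equal to $q$ and its other rows fixed. By Fubini's theorem it suffices to show that the Borel set
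\[
Z=\{q\in\Delta: q\text{ is positive and }V(M(q))=c\}
\]
has measure zero in $\Delta$.

Put $d(q)=e_b-e_bM(q)$. By Lemma \ref{lem:detour}, $Z$ never contains both $q$ and $q+\lambda d(q)$ with $\lambda>0$. If $s\ne b$, then $d(q)$ is a fixed vector parallel to $\Delta$, and it is nonzero because row $b$ is positive. So every line in this direction meets $Z$ at most once. If $s=b$, then $d(q)=e_b-q$, so every ray from $e_b$ meets $Z$ at most once. Integrating along the parallel lines in the first case, and in polar coordinates about $e_b$ in the second, shows that $Z$ has measure zero.
\end{proof}

\begin{theorem}\label{thm:main}
Let the prior have a symmetric density, let the reward be non-constant, and let $V$ be any value function of Section \ref{sec:rewards}. Then the optimal policy is almost surely unique, it is uniformly distributed over the $m^n$ policies, and
\[
I(X;\Pi)=n\log m .
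\]
In particular this holds for discounted and time-averaged reward from any initial distribution, and for a finite horizon $T$ whenever $T>1$ or the initial distribution has full support.
\end{theorem}
\begin{proof}
There are finitely many pairs of policies, so by Lemma \ref{lem:ties} all policies have different values in almost every environment. Lemma \ref{lem:symmetry} completes the proof.
\end{proof}

\section{Conclusion}
The $n\log m$ theorem follows from a symmetry and a monotonicity. Relabelling the actions makes all policies equally likely to be optimal, and a detour through the best state breaks any tie. The single inequality \eqref{eq:gain} serves all three objectives. It also covers discounting that is not geometric, such as hyperbolic discounting over a finite horizon.

Condition \eqref{eq:nondeg} is needed for uniqueness when $m\ge2$: if only the first step is rewarded and $v(s)=0$, the action at $s$ has no effect on the value. As in \cite{HFA}, optimality here is among deterministic stationary policies. We have not treated policies with memory, partial observation or approximate optimality.

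\section*{Appendix}
\appendix
\section{The differential entropy form}
The result is also stated in \cite{HFA} as a drop in differential entropy on observing any one policy. This form follows directly from Theorem \ref{thm:main}.

Suppose that $h(X)=-\int_{\mathcal X}p\log p$ is finite, as it is for the uniform prior. Let $\mathcal X_\pi$ be the set where $\pi$ is uniquely optimal. These sets partition $\mathcal X$ up to measure zero, and each has probability $m^{-n}$. A relabelling $\sigma$ preserves both the measure and $p$, and carries $\mathcal X_\pi$ onto $\mathcal X_{\sigma\pi}$. Hence $-\int_{\mathcal X_\pi}p\log p=m^{-n}h(X)$ for every $\pi$. Given $\Pi=\pi$, the density of $X$ is $m^np$ on $\mathcal X_\pi$ and zero elsewhere, so
\[
h(X\mid\Pi=\pi)=-\int_{\mathcal X_\pi}m^np\,\log(m^np)=h(X)-n\log m .
\]

\end{document}
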